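\documentclass{amsart}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{concl}[theorem]{Conclusion}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{conv}[theorem]{Convention}
\newtheorem{disc}[theorem]{Discussion}
\newtheorem{rmk}[theorem]{Remark}

\newcommand{\eps}{\epsilon}
\newcommand{\mch}{\mathcal{H}}
\newcommand{\trv}{\mathbf{t}}
\newcommand{\ldim}{\operatorname{Ldim}}
\newcommand{\cd}{\operatorname{codim}}
\newcommand{\Ex}{\mathop{\mathbb{E}}}
\newcommand{\F}{\mathbb{F}}
\numberwithin{equation}{section}

\begin{document}

\title{The optimal size of excellent sets in Littlestone classes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Malliaris and Moran proved that for every $\eps<\frac12$, every finite set $H$ of hypotheses in a class of Littlestone dimension $d$ has an $\eps$-excellent subset of size at least $\eps^c|H|$, where $c=O(d/(1-2\eps)^2)$. We lower the exponent to $d\log_2\frac{2}{1-2\eps}$, and in fact prove the theorem with the bound $b(\eps)^{-d}|H|$ for a base $b(\eps)$ which is optimal for every $\eps$. This base has order $1/(\eps(1-2\eps))$. It equals $1+1/\eps$ up to a superexponentially small error as $\eps\to0$, and it is exactly the root of an explicit quadratic on a sequence of intervals approaching $\frac12$. For fixed $d$ and $\eps\to\frac12$, the optimal density is $(\frac12+o(1))(\frac12-\eps)^{d-1}$. We also prove a Sauer-Shelah-Perles lemma with margin, which shows that the largest possible height of a shattered $\eps$-good tree is $(1+o(1))\,d\log_2\frac1{1-2\eps}$.
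\end{abstract}

\maketitle

Excellent sets are the pieces from which Malliaris and Shelah \cite{MS} built regular partitions of stable graphs. Their existence proof needs $\eps$ to be exponentially small in the Littlestone dimension $d$. Malliaris and Moran \cite{MM} removed this restriction by means of regret bounds, at the price of a smaller set, and listed the optimization of the constants among their open problems \cite[\S7, (5)]{MM}. This paper determines what the price really is.

Write $\gamma=1-2\eps$ for the margin of a majority vote with error $\eps$. Our contributions are the following.

\begin{enumerate}
\item The main theorem: Theorem \ref{t:main}. Every finite $H$ has an $\eps$-excellent subset of density at least $b(\eps)^{-d}\ge(\eps\gamma)^d$, and for no $\eps$ can $b(\eps)$ be replaced by a smaller number.

The density in \cite{MM} is $\eps^{O(d/\gamma^2)}$, so as $\eps\to\frac12$ the base drops from $2^{O(1/\gamma^2)}$ to about $2/\gamma$. We compute $b(\eps)$ within a factor of $2$ everywhere, with vanishing additive error at both ends of $(0,\frac12)$, and exactly on infinitely many intervals. For instance, $b(\frac25)=\frac{25}4(1+\sqrt{7/15})$. It also follows that, for each fixed $\eps$, the density $\eps^d$ of \cite{MS} is unattainable once $d$ is large.

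\item Theorem \ref{t:stair}. Excellence involves two parameters: the error $\eps$ of the good sets used as tests, and the permitted proportion $\alpha$ of dissenters. For fixed $\eps$ and $\alpha\to0$, the optimal base is $\lfloor\frac{1-\eps}{1-2\eps}\rfloor/\alpha+O_\eps(1)$. Its leading term is thus constant for $\eps<\frac13$, and jumps at $\eps=\frac13,\frac25,\frac37,\dots$.

\item Theorem \ref{t:fixed}. For fixed $d$ and $\eps\to\frac12$ we find the optimal density asymptotically, including the leading constant.

\item Theorem \ref{t:trees}. The proof in \cite{MM} rests on the bound $d_\eps=O(d/\gamma^2)$ for the height of a shattered tree of $\eps$-good distributions. We replace it by $(1+o(1))\,d\log_2(1/\gamma)$, which is sharp.
\end{enumerate}

\section{Introduction}

We describe the closest earlier work, and the ideas we take from it, from three directions. Definitions are in \S\ref{s:prior}.

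\subsection{Context from combinatorics}
A set of vertices is good if each vertex is adjacent to almost all or almost none of it. A set is excellent if, for every good set, almost all of its members fall in the same one of these two cases. Malliaris and Shelah \cite{MS} find an excellent set by splitting repeatedly along good sets. If the splitting goes on too long, a union bound turns it into a forbidden tree. This union bound is what requires $\eps<2^{-d}$.

Coregliano and Jeronimo \cite{CJ} recently found the asymptotically optimal number of parts in stable regular equipartitions, for fixed $d$ and $\eps\to0$. Their extraction step also uses the union bound, with tests of error below $2^{-d-1}$. We are concerned with the complementary situation, where $\eps$ is not small in terms of $d$. There the bound of \cite{MM} is the best stated bound we know; see also the account in \cite[\S3]{MMM}.

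One can also pass from goodness to excellence by double counting. Conant and Terry \cite[Remark 3.4]{CT} show that a $\delta$-good set is $(\frac{\delta+2\eps}{1+2\eps},\eps)$-excellent, and related conversions appear in \cite[Lemma 4.7]{CJ}. The first parameter in the Conant-Terry bound always exceeds $\eps$. Our Claim \ref{c:lambda} is a sharpened double count of this kind. Its proof is short, and the work lies in deciding when it is optimal and in improving on it when it is not.

\subsection{Context from online learning}
Littlestone's Standard Optimal Algorithm \cite{L} rests on one observation: whichever point is queried, one of the two answers lowers the dimension of the set of consistent hypotheses. Our upper bounds use this observation in place of regret bounds. Our lower bounds come from an adversary who shrinks the \emph{measure} of that set by a fixed factor per query.

Bhaskar \cite{B} proved a Sauer-Shelah-Perles lemma counting the realized branches of a tree, and \S\ref{s:ssp} extends it to trees of distributions. The inductive step there is a counting form of the known device of splitting a copy of Littlestone's algorithm according to the point on which it may have erred; see \cite{AL,CMMS}.

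\subsection{Context from model theory}
Littlestone dimension is an instance of Shelah's $2$-rank \cite{CF}, so a stable class has a notion of smallness coming from rank as well as one coming from counting. In \cite[Claim 6.2]{MM} these are made to agree on the two sides of each half-space. The extremal sets of \S\ref{s:prior} do more: every subset of codimension $j$ has density at most $n^{-j}$. We obtain them by a standard maximization, of the sort used to find spread families in \cite{ALWZ}. Higher codimensions are what allow us to beat double counting.

\section{Prior results and extremal sets}\label{s:prior}

\begin{conv}
Throughout, $0<\alpha,\eps<\frac12$ and $\gamma=1-2\eps$. A hypothesis class is a pair $(X,\mch)$ with $\mch\subseteq\{0,1\}^X$. Distributions are discrete. For $S\subseteq\mch$ put
\[S[x,t]=\{h\in S:h(x)=t\},\qquad S[x]=S[x,1].\]
The Littlestone dimension $\ldim S$ is the largest height of a complete binary tree, with internal nodes labeled by points of $X$, each of whose branches is realized by a member of $S$. We set $\ldim\emptyset=-\infty$.
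\end{conv}

\begin{definition}[{\cite{MS}; \cite[Definition 2.2]{MM} when $\alpha=\eps$}]
A finite nonempty $B\subseteq X$ is \emph{$\eps$-good} if each $h\in\mch$ takes some value $\trv(h,B)$ on more than $(1-\eps)|B|$ points of $B$. A finite nonempty $A\subseteq\mch$ is \emph{$(\alpha,\eps)$-excellent} if for each $\eps$-good $B$, one of the two sets $\{h\in A:\trv(h,B)=t\}$ has size less than $\alpha|A|$. When $\alpha=\eps$ we say \emph{$\eps$-excellent}.
\end{definition}

\begin{definition}
Let $R(d;\alpha,\eps)$ be the least $R\le\infty$ such that, whenever $\ldim\mch\le d$, every finite nonempty $H\subseteq\mch$ has an $(\alpha,\eps)$-excellent subset of size at least $|H|/R$. In this and similar notation we omit $\alpha$ when $\alpha=\eps$.
\end{definition}

Say that $h$ \emph{votes $t$} on a distribution $P$ over $X$ if $P\{x:h(x)\ne t\}\le\eps$. Call $P$ $\eps$-good if every $h\in\mch$ votes $0$ or $1$ on it. If the internal nodes of a binary tree are labeled by distributions, $h$ \emph{follows} a branch when it votes, at each node of the branch, for the direction the branch takes. As in \cite{MM}, $d_\eps(\mch)$ is the largest height of a complete tree of $\eps$-good distributions in which every branch is followed by some $h\in\mch$. We record the earlier bounds for comparison only.

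\begin{fact}[{\cite[Claim 5.4]{MS}; \cite[Theorem 3.1, Corollary 3.8]{MM}}]
Let $\ldim\mch=d$. Every finite nonempty $H\subseteq\mch$ has an $\eps$-excellent subset of size at least $\eps^{d_\eps(\mch)}|H|$, and $d_\eps(\mch)=O(d/\gamma^2)$. For $\eps$ exponentially small in $d$, the exponent may be taken to be $d$.
\end{fact}

We shall use three elementary tools. The first holds because two shattered trees of equal height can be joined at a root labeled $x$.

\begin{fact}[\cite{L}]\label{f:drop}
If $\ldim S<\infty$ and $x\in X$, then $\ldim S[x,t]\le\ldim S-1$ for some $t\in\{0,1\}$.
\end{fact}

\begin{lemma}\label{l:avg}
Suppose every member of the finite set $S$ votes $t$ on $P$, and $W\subseteq X$ has $P(W)=w>0$. Then
\[\Ex_{x\sim P(\cdot\mid W)}|S[x,t]|\ \ge\ (1-\eps/w)\,|S|.\]
\end{lemma}

\begin{proof}
Each $h\in S$ has $P(h(x)\ne t\mid W)\le\eps/w$. Sum over $h$.
\end{proof}

\begin{definition}
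Let $n>1$ be real and let $V\subseteq\mch$ be finite and nonempty. For $U\subseteq V$ put $\cd U=\ldim V-\ldim U$. Call $V$ \emph{$n$-extremal} if $|U|\le n^{-\cd U}|V|$ for every $U\subseteq V$.
\end{definition}

\begin{lemma}\label{l:ext}
If $H$ is finite and nonempty and $\ldim H\le d$, then $H$ has an $n$-extremal subset $V$ with
\[|V|\ \ge\ n^{\ldim V-d}|H|\ \ge\ n^{-d}|H|.\]
\end{lemma}

\begin{proof}
Choose a nonempty $V\subseteq H$ maximizing $|V|\,n^{-\ldim V}$. Comparison with the subsets of $V$ gives extremality, and comparison with $H$ gives the size.
\end{proof}

\section{Existence via extremal sets}\label{s:exist}

For $n>1/\alpha$ let
\[\psi(n)=\frac1{\alpha n-1}+\frac1{(1-\alpha)n-1}.\]
This function decreases strictly from $\infty$ to $0$. Define $\lambda=\lambda(\alpha,\eps)>1/\alpha$ by $\psi(\lambda)=\gamma/\eps$. When $\alpha=\eps$ the equation becomes $\eps(1-\eps)\gamma\lambda^2-(1-\eps)\lambda+1=0$, so
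\begin{equation}\label{e:lambda}
\lambda(\eps)=\frac{1+\sqrt{1-4\eps\gamma/(1-\eps)}}{2\eps\gamma},\qquad \frac1{2\eps\gamma}\le\lambda(\eps)<\frac1{\eps\gamma}.
\end{equation}

\begin{theorem}\label{t:main}
For every $\eps\in(0,\frac12)$ there is a number $b(\eps)$ with the following property. If $\ldim\mch\le d$ and $H\subseteq\mch$ is finite and nonempty, then $H$ has an $\eps$-excellent subset $A$ with
\[|A|\ \ge\ b(\eps)^{-d}|H|.\]
The base is optimal: $R(d;\eps)^{1/d}\to b(\eps)$ as $d\to\infty$. Moreover:
\begin{enumerate}
\item[(a)] For every $\eps$ we have $\frac12\lambda(\eps)\le b(\eps)\le\lambda(\eps)$ and $b(\eps)>1/\eps$.
\item[(b)] If $\eps\ge\frac13$, then $b(\eps)\ge\lambda(\eps)-3\gamma$. If in addition $\eps\lambda(\eps)$ is at distance less than $\eps$ from an integer, then $b(\eps)=\lambda(\eps)$.
\item[(c)] If $\eps\le\frac18$, then
\[1+\frac1\eps\ \le\ b(\eps)\ \le\ 1+\frac1\eps+\eps^{\lfloor 1/(4\eps)\rfloor-2}.\]
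\end{enumerate}
In particular $|A|\ge(\eps\gamma)^d|H|\ge\eps^c|H|$ for $c=d\log_2(2/\gamma)$.
\end{theorem}

\begin{theorem}\label{t:stair}
For all $\alpha,\eps$ the limit $b(\alpha,\eps)=\lim_{d}R(d;\alpha,\eps)^{1/d}$ exists, and $R(d;\alpha,\eps)\le b(\alpha,\eps)^d$ for every $d$. For fixed $\eps$ and $\alpha\to0$,
\[b(\alpha,\eps)=\frac1\alpha\Bigl\lfloor\frac{1-\eps}{1-2\eps}\Bigr\rfloor+O_\eps(1).\]
\end{theorem}

In this section we give three conditions on $n$ under which every $n$-extremal set is excellent. By Lemma \ref{l:ext}, each yields $R(d;\alpha,\eps)\le n^d$. The proofs of the two theorems are completed in \S\ref{s:opt}.

\begin{conv}\label{conv:setup}
In each of the next three proofs, suppose for a contradiction that $V$ is $n$-extremal and that the $\eps$-good set $B$ witnesses that $V$ is not $(\alpha,\eps)$-excellent. Let $\mu$ and $P$ be the uniform distributions on $V$ and $B$. Put
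\[V_t=\{h\in V:\trv(h,B)=t\},\qquad p_t=\mu(V_t).\]
Then $p_0,p_1\ge\alpha$ and $p_0+p_1=1$. By Fact \ref{f:drop} there is a partition $X=W_0\cup W_1$ such that $\cd V[x,t]\ge1$ for all $x\in W_t$. Put $w_t=P(W_t)$. The labels $0$ and $1$ play symmetric roles.
\end{conv}

\begin{claim}\label{c:lambda}
If $n>\lambda(\alpha,\eps)$, then every $n$-extremal set is $(\alpha,\eps)$-excellent.
\end{claim}

\begin{proof}
For $x\in W_t$ we have $\mu(V_t[x,t])\le1/n$. Lemma \ref{l:avg} therefore gives $(w_t-\eps)p_t\le w_t/n$, which is also true if $w_t=0$. Since $p_tn\ge\alpha n>1$, this rearranges to
\begin{equation}\label{e:w}
w_t\le\eps\Bigl(1+\frac1{p_tn-1}\Bigr).
\end{equation}
Add these two inequalities and use $w_0+w_1=1$:
\[\frac\gamma\eps\le\frac1{p_1n-1}+\frac1{(1-p_1)n-1}.\]
The right side is convex in $p_1\in[\alpha,1-\alpha]$ and equals $\psi(n)$ at both endpoints. But $\psi(n)<\gamma/\eps$.
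\end{proof}

So far only codimension one has been used. For small $\eps$ we can do better, by covering one of the sets $V_t$ with pieces of codimension $1,2,3,\dots$.

\begin{claim}\label{c:small}
Suppose $r=\lfloor1/(4\eps)\rfloor\ge1$, $n\ge4$, and $\frac1{n-1}+n^{-r}<\alpha$. Then every $n$-extremal set is $(\alpha,\eps)$-excellent.
\end{claim}

\begin{proof}
We may assume $w_1\ge\frac12$. For $j=0,\dots,r-1$ we construct $S_j\subseteq V_1$ and $Z_j\subseteq X$ such that
\begin{enumerate}
\item[(i)] $P(Z_j)\ge\frac12-2j\eps$;
\item[(ii)] $\cd S_j[y]\ge j+1$ for every $y\in Z_j$;
\item[(iii)] $\mu(V_1\setminus S_j)\le\sum_{i=1}^jn^{-i}$.
\end{enumerate}
Start with $S_0=V_1$ and $Z_0=W_1$.

Suppose $S_j,Z_j$ are given, with $j\le r-1$. By (i), $P(Z_j)\ge2\eps$. So Lemma \ref{l:avg} and (ii) give $x\in Z_j$ such that $C=S_j[x]$ satisfies
\begin{equation}\label{e:C}
\tfrac12\mu(S_j)\le\mu(C)\le n^{-j-1}.
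\end{equation}
Since $p_1>\frac1{n-1}=\sum_{i\ge1}n^{-i}$, (iii) gives $\mu(S_j)>n^{-j-1}$. As $n\ge4$, it follows that $\mu(C)>2n^{-j-2}$. Let
\[G=\{y\in X:\cd C[y]\ge j+2\}.\]
Each $y\in G$ has $\mu(C[y])<\frac12\mu(C)$, so $P(G)<2\eps$ by Lemma \ref{l:avg}.

If $j<r-1$, put $S_{j+1}=S_j\setminus C$ and $Z_{j+1}=Z_j\setminus G$. Then (i) and (iii) hold for $j+1$. For (ii), let $y\in Z_{j+1}$. The point $x$ splits $S_j[y]$ into $C[y]$ and $S_{j+1}[y]$. By Fact \ref{f:drop} one of these has codimension at least $j+2$, and it is not $C[y]$ because $y\notin G$.

At $j=r-1$, (iii) and \eqref{e:C} give the contradiction
\[\alpha\le p_1\le\sum_{i=1}^{r-1}n^{-i}+2n^{-r}<\frac1{n-1}+n^{-r}.\qedhere\]
\end{proof}

The integer part in Theorem \ref{t:stair} also comes from Fact \ref{f:drop}. Among sets which are pairwise separated by points, a set of codimension one can meet at most one in codimension one.

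\begin{claim}\label{c:stair}
Fix $\eps$ and let $K=\lfloor(1-\eps)/\gamma\rfloor$. There is $D=D(\eps)$ such that, for all sufficiently small $\alpha$ and $n=K/\alpha+D$, every $n$-extremal set is $(\alpha,\eps)$-excellent.
\end{claim}

\begin{proof}
Fix $\sigma$ with $\frac1{K+1}<\sigma<\frac\gamma{1-\eps}$, and then $D>0$ with
\[1+\frac K{\sigma D}<(K+1)\sigma.\]
We may assume $p_0\ge\frac12$. Inequality \eqref{e:w} needs only $\alpha n>1$, and it gives $w_1\ge1-\eps-o(1)$ as $\alpha\to0$. So for small $\alpha$ we have $1-\eps/w_1\ge\sigma$, and Lemma \ref{l:avg} yields
\begin{equation}\label{e:sigma}
\Ex_{y\sim P(\cdot\mid W_1)}\mu(S[y])\ge\sigma\mu(S)\qquad\text{for all }S\subseteq V_1.
\end{equation}

Put $S_0=V_1$. For $i=0,\dots,K$ choose $x_i\in W_1$ such that $C_i=S_i[x_i]$ has measure at least $\sigma\mu(S_i)$, and put $S_{i+1}=S_i\setminus C_i$. Each $C_i$ has measure at most $1/n$. Hence for $i\le K$,
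\[\mu(S_i)\ge\alpha-\frac Kn=\frac{\alpha D}n\ge\frac D{n^2},\qquad\text{so}\qquad\mu(C_i)\ge\frac{\sigma D}{n^2}.\]

Let $y\in W_1$ and $i<j$. The sets $C_i[y]$ and $C_j[y]$ lie on opposite sides of $x_i$ inside $V[y]$, which has codimension at least $1$. So one of them has codimension at least $2$. Thus all but at most one of the sets $C_i[y]$ have measure at most $n^{-2}$, and
\[\sum_{i=0}^K\frac{\mu(C_i[y])}{\mu(C_i)}\le1+\frac K{\sigma D}.\]
By \eqref{e:sigma} the left side has mean at least $(K+1)\sigma$, contrary to the choice of $D$.
\end{proof}

\begin{rmk}
These three proofs work unchanged when the test $P$ is any $\eps$-good distribution. They also allow $H$ to contain repeated hypotheses, so they apply to sets of vertices in a graph, with each vertex represented by its neighborhood.
\end{rmk}

\section{Optimality via random classes}\label{s:opt}

We now characterize the optimal base by a game involving a single good set. Fix $\alpha$ and $\eps$.

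\begin{definition}\label{d:obs}
Let $n>1$. An \emph{$n$-obstruction} is a random function $\omega:Y\to\{0,1\}$ on a finite nonempty set $Y$ such that:
\begin{enumerate}
\item $\omega$ always takes some value $\trv(\omega)$ on more than $(1-\eps)|Y|$ points;
\item $\Pr[\trv(\omega)=1]\in[\alpha,1-\alpha]$;
\item an adversary has a deterministic strategy which answers any sequence of queries $y_1,y_2,\ldots\in Y$, repetitions allowed, with bits $t_j=t_j(y_1,\dots,y_j)$ in such a way that for every $k$,
\[\Pr[\omega(y_j)=t_j\text{ for all }j\le k]\le n^{-k}.\]
\end{enumerate}
Let $b(\alpha,\eps)$ be the supremum of those $n$ for which an $n$-obstruction exists.
\end{definition}

The adversary may give inconsistent answers, after which the probability in (3) is $0$. So a single bit with mean $\alpha$ is a $(1/\alpha)$-obstruction, and
\begin{equation}\label{e:trivial}
b(\alpha,\eps)\ge1/\alpha.
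\end{equation}

\begin{rmk}\label{r:perturb}
If the law of $\omega$ is changed so that no probability grows by more than a factor $1+\eta$, then (3) still holds with $n/(1+\eta)$ in place of $n$.
\end{rmk}

\begin{lemma}\label{l:toobs}
If $n>b(\alpha,\eps)$, then every $n$-extremal set is $(\alpha,\eps)$-excellent.
\end{lemma}

\begin{proof}
Otherwise take $V$ and $B$ as in Convention \ref{conv:setup}, and let $\omega$ be the restriction to $B$ of a uniformly random member of $V$. Conditions (1) and (2) hold. By Fact \ref{f:drop} the adversary can ensure that after $k$ queries the consistent members of $V$ form a set of codimension at least $k$. Extremality gives (3). So $\omega$ is an $n$-obstruction, a contradiction.
\end{proof}

Conversely, a random sample from a product of copies of an obstruction has only boundedly large excellent sets. The second-moment step below is the familiar one from the leftover hash lemma \cite{ILL}.

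\begin{lemma}\label{l:random}
If an $n$-obstruction exists, then $\liminf_{d}R(d;\alpha,\eps)^{1/d}\ge n$.
\end{lemma}

\begin{proof}
Let $p=\Pr[\trv(\omega)=1]$. By Remark \ref{r:perturb}, at an arbitrarily small cost in $n$ we may reweight the two values of $\trv(\omega)$ so that
\[\eta:=\min\{p-\alpha,\ 1-\alpha-p\}>0.\]
Let $k$ be a large integer, $N=\lfloor n^k\rfloor$, $L=k^2$ and $X=[L]\times Y$. Take independent copies $\omega_{i\ell}$ of $\omega$ for $i\in[N]$ and $\ell\in[L]$. Define $h_i(\ell,y)=\omega_{i\ell}(y)$ and $\mch=\{h_1,\dots,h_N\}$. Each set $B_\ell=\{\ell\}\times Y$ is $\eps$-good for $\mch$. For $i\neq j$ we have $\Pr[h_i=h_j]\le(1-\alpha)^L$, so the $h_i$ are distinct with probability $1-o(1)$ as $k\to\infty$.

\emph{Excellent sets are small.} Put $\xi_{i\ell}=\trv(\omega_{i\ell})-p$. For $i\ne j$, Hoeffding's inequality gives
\[\Pr\Bigl[\frac1L\sum_\ell\xi_{i\ell}\xi_{j\ell}>\frac{\eta^2}2\Bigr]\le e^{-L\eta^4/8}.\]
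There are at most $n^{2k}$ pairs, so with probability $1-o(1)$ none of these events occurs. In that case every $A\subseteq[N]$ with $|A|\ge2/\eta^2$ satisfies
\[\frac1L\sum_\ell\Bigl(\frac1{|A|}\sum_{i\in A}\xi_{i\ell}\Bigr)^2\le\frac1{|A|}+\frac{\eta^2}2\le\eta^2.\]
So for some $\ell$, the proportion of $i\in A$ with $\trv(h_i,B_\ell)=1$ is within $\eta$ of $p$, and hence lies in $[\alpha,1-\alpha]$. Every $(\alpha,\eps)$-excellent subset of $\mch$ therefore has size less than $2/\eta^2$.

\emph{The dimension is small.} Answer queries from $X$ by running a separate copy of the adversary on each $B_\ell$. Fix a sequence of $k$ queries. By independence across $\ell$, each $h_i$ agrees with all $k$ answers with probability at most $n^{-k}\le1/N$. The probability that at least $L$ of the $h_i$ do so is then at most $\binom NLN^{-L}\le1/L!$. Since $|X|^k/L!\to0$, with probability $1-o(1)$ every sequence of $k$ queries leaves fewer than $k^2$ consistent hypotheses.

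Now suppose $\mch$ shatters a tree of height $k+j$. Descending $k$ steps according to the adversary's answers leaves at least $2^j$ consistent hypotheses. Hence $\ldim\mch\le k+2\log_2k$.

We have shown that $R(\lfloor k+2\log_2k\rfloor;\alpha,\eps)\ge\eta^2\lfloor n^k\rfloor/2$ for all large $k$. The lemma follows because $R$ is nondecreasing in $d$.
\end{proof}

\begin{concl}\label{c:base}
We have $R(d;\alpha,\eps)\le b(\alpha,\eps)^d$ for every $d$, and $R(d;\alpha,\eps)^{1/d}\to b(\alpha,\eps)$. If every $n$-extremal set is $(\alpha,\eps)$-excellent, then $b(\alpha,\eps)\le n$. In particular $b(\alpha,\eps)\le\lambda(\alpha,\eps)$.
\end{concl}

\begin{proof}
If every $n$-extremal set is excellent, then $R(d;\alpha,\eps)\le n^d$ by Lemma \ref{l:ext}, and so $b(\alpha,\eps)\le n$ by Lemma \ref{l:random}. With Claim \ref{c:lambda} this gives $b\le\lambda<\infty$. By Lemmas \ref{l:toobs} and \ref{l:ext}, $R(d;\alpha,\eps)\le n^d$ for all $n>b$, and hence for $n=b$. Lemma \ref{l:random} now gives the limit.
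\end{proof}

It remains to build obstructions. The proof of Claim \ref{c:lambda} suggests covering each side of the split evenly by events of probability $1/n$. A partition does this when $\alpha n$ and $(1-\alpha)n$ are integers. Otherwise we correct a partition by independent noise, whose rate must be at most $1/n$ for the adversary to keep up.

\begin{definition}
A real $\tau>1$ is \emph{$n$-admissible} if there is a positive integer $k$ with $|k-\tau|\le\tau/n$ such that $k\le\tau$ or $k\ge3$.
\end{definition}

\begin{lemma}\label{l:gadget}
Suppose $1/\alpha<n<\lambda(\alpha,\eps)$, that $\alpha n$ is $n$-admissible, and that $(1-\alpha)n\ge2$. Then $b(\alpha,\eps)\ge n$.
\end{lemma}

\begin{proof}
Put $\tau_1=\alpha n$ and $\tau_0=(1-\alpha)n$. Since $\tau_0\ge2$ and $\tau_0/n>\frac12$, a nearest integer shows that $\tau_0$ is also $n$-admissible. Let $k_t$ witness the admissibility of $\tau_t$, and put $\theta_t=|k_t/\tau_t-1|\le1/n$. Let $L$ be a large integer.

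\emph{The probability space.} Choose a side $s\in\{0,1\}$ with $\Pr[s=t]=\tau_t/n$. Given $s$, choose independently a uniform color $c\in\mathbb Z/k_s\mathbb Z$ and bits $\nu_{i\ell}$ of mean $\theta_s$, for $i\in\mathbb Z/k_s\mathbb Z$ and $\ell\in[L]$. For $t\in\{0,1\}$, $i\in\mathbb Z/k_t\mathbb Z$ and $\ell\in[L]$, define the event
\[E_{ti\ell}=\begin{cases}\{s=t,\ c=i,\ \nu_{i\ell}=0\}&\text{if }k_t\le\tau_t,\\[2pt]
\{s=t,\ c=i\}\cup\{s=t,\ c=i+1,\ \nu_{i\ell}=1\}&\text{if }k_t>\tau_t.\end{cases}\]
In both cases $\Pr[E_{ti\ell}\mid s=t]=1/\tau_t$, so $\Pr[E_{ti\ell}]=1/n$. Introduce a point $y_{ti\ell}$, and set $\omega(y_{ti\ell})=t$ if $E_{ti\ell}$ occurs and $\omega(y_{ti\ell})=1-t$ otherwise. A query thus asks whether one of these events occurs.

\emph{The adversary.} Call an event a \emph{cylinder} if it specifies $s$, $c$ and some of the bits $\nu_{i\ell}$. On a cylinder, the answer to any query is either determined or equivalent to the value of one unspecified bit. In the first case the adversary gives the impossible answer. In the second it gives the answer that sets the bit to $1$. This produces a new cylinder and multiplies the probability by $\theta_s\le1/n$. So it suffices to reach a cylinder or the empty event while respecting \ref{d:obs}(3).

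To the first query $E_{ti\ell}$ the adversary says yes, which has probability $1/n$. If $k_t\le\tau_t$, this is already a cylinder. Otherwise $k_t\ge3$. The adversary then says no to a second query of the form $E_{ti\ell'}$, and yes to any other. As $i-1,i,i+1$ are distinct, the resulting event is empty or is the intersection of $\{s=t\}$ with one of
\[\{c=i+1,\ \nu_{i\ell}=1,\ \nu_{i\ell'}=0\},\quad\{c=i+1,\ \nu_{i\ell}=1\},\quad\{c=i,\ \nu_{i-1,\ell'}=1\}.\]
These arise from the queries $E_{ti\ell'}$ with $\ell'\ne\ell$, $E_{t,i+1,\ell'}$ and $E_{t,i-1,\ell'}$ respectively. Each gives a cylinder of probability at most $(\tau_t/n)(\theta_t/k_t)\le n^{-2}$. This proves \ref{d:obs}(3).

\emph{The majority.} Since $n<\lambda$,
\[\sum_t\frac{\eps}{1-1/\tau_t}=2\eps+\eps\psi(n)>1.\]
So there are positive rationals $w_0,w_1$, independent of $L$, with $w_0+w_1=1$ and $w_t(1-1/\tau_t)<\eps$. Form $Y$ by duplicating points so that the copies of $y_{ti\ell}$ make up a proportion $w_t/(k_tL)$ of $Y$. The adversary treats copies as the same point, so \ref{d:obs}(3) is unaffected.

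Given $s=t$, all points $y_{1-t,i,\ell}$ have value $t$. By the law of large numbers, the proportion of the events $E_{ti\ell}$ which occur tends to $1/\tau_t$ in probability as $L\to\infty$. So the proportion of $Y$ on which $\omega\ne t$ tends to $w_t(1-1/\tau_t)<\eps$. On each side, condition on this proportion being less than $\eps$, keeping the law of $s$ unchanged. Then \ref{d:obs}(1) and (2) hold, with $\trv(\omega)=s$. Probabilities have grown by a factor of at most $1+o(1)$, so Remark \ref{r:perturb} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:main}]
Take $\alpha=\eps$. Conclusion \ref{c:base} gives the existence statement, the optimality of $b=b(\eps)$, and $b\le\lambda$. Let
\[I=\Bigl[\frac2\eps,\frac2\eps+1\Bigr]\cup\bigcup_{k\ge3}\Bigl[\frac k\eps-1,\frac k\eps+1\Bigr].\]
By Lemma \ref{l:gadget}, $b\ge n$ whenever $n\in I$ and $n<\lambda$.

(b) If $\eps\ge\frac13$, then $\psi(2/\eps)>1\ge\gamma/\eps$, so $\lambda>2/\eps$. The gaps between consecutive intervals of $I$ have length $\gamma/\eps\le3\gamma$, whence $b\ge\lambda-3\gamma$. Under the additional hypothesis, all $n$ slightly below $\lambda$ lie in $I$, so $b=\lambda$.

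(c) Let $\eps\le\frac13$ and $n=1+1/\eps$. Then $\eps n=1+\eps$ is $n$-admissible, with $k=1$. Also $(1-\eps)n=1/\eps-\eps\ge2$, and $n<\lambda$ because $\psi(n)>1/\eps$. So $b\ge1+1/\eps$ by Lemma \ref{l:gadget}.

If $\eps\le\frac18$, let $r=\lfloor1/(4\eps)\rfloor\ge2$ and take instead $n=1+1/\eps+\eps^{r-2}$. Then
\[\eps-\frac1{n-1}=\frac{\eps^r}{1+\eps^{r-1}}>\Bigl(\frac\eps{1+\eps}\Bigr)^r>n^{-r}.\]
So $b\le n$ by Claim \ref{c:small} and Conclusion \ref{c:base}.

(a) Let $k\ge1$ be the largest integer with $k/\eps<\lambda$. Then $b\ge k/\eps$, by \eqref{e:trivial} if $k=1$ and because $k/\eps\in I$ otherwise. Hence $\lambda\le(k+1)/\eps\le2b$. The proofs of (b) and (c) show that $b\ge2/\eps$ for $\eps\ge\frac13$ and $b\ge1+1/\eps$ for $\eps\le\frac13$. So $b>1/\eps$ always.

The last sentence of the theorem follows from \eqref{e:lambda} and $\gamma\ge\eps^{\log_2(1/\gamma)}$.
\end{proof}

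\begin{proof}[Proof of Theorem \ref{t:stair}]
By Conclusion \ref{c:base} and Claim \ref{c:stair}, it remains to show that $b(\alpha,\eps)\ge K/\alpha$, where $K=\lfloor(1-\eps)/\gamma\rfloor$. For $K=1$ this is \eqref{e:trivial}. For $K\ge2$ we have $K-1\le\eps/\gamma$, so $\psi(K/\alpha)>\frac1{K-1}\ge\gamma/\eps$. Thus Lemma \ref{l:gadget} applies with $n=K/\alpha$.
\end{proof}

\begin{disc}
Excellence is not monotone in $\eps$, as the examples in \cite[\S2]{MM} show. Extremality does not refer to $\eps$ at all. By Lemma \ref{l:toobs}, the single set provided by Lemma \ref{l:ext} is $(\alpha,\eps)$-excellent for all pairs with $b(\alpha,\eps)<n$ at once. By Lemma \ref{l:random}, no method can guarantee its density $n^{-d}$, for all $d$, at even one pair with $b(\alpha,\eps)>n$.
\end{disc}

\section{Fixed dimension via affine geometry}\label{s:fixed}

Theorem \ref{t:main} is sharp as $d\to\infty$. If instead $d$ is fixed and $\eps\to\frac12$, a parity effect saves one power of $\gamma$, and no more.

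\begin{theorem}\label{t:fixed}
For each fixed $d\ge1$, as $\eps\to\frac12$,
\[R(d;\eps)=(2+o(1))\,\bigl(\tfrac12-\eps\bigr)^{-(d-1)}.\]
\end{theorem}

For a prime power $q$, let $\mch_{q,d}$ be the following class. Its hypotheses are the points of $\F_q^d$. Its domain consists of countably many copies of each affine subspace and of the complement of each affine subspace, where $\emptyset$ counts as a subspace. We set $h(x)=1$ if and only if $h\in x$. Any nontrivial split of an affine subspace has one side of smaller affine dimension, so $\ldim\mch_{q,d}\le d$ by induction. Coordinate hyperplanes show that equality holds.

Call $g:\F_q^d\to[0,1]$ a \emph{mixture} if it is a rational convex combination of indicator functions of elements of the domain. Because of the copies, a mixture has the form $g(h)=|B|^{-1}\sum_{x\in B}h(x)$ for a finite subset $B$ of the domain.

\begin{claim}\label{c:mix}
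Let $q\ge3$. Let $U$ be a union of fibers of a linear map $\F_q^d\to\F_q$, and let $F$ be a set of $s$ points outside $U$. Then the function equal to $\frac12+\frac1{q+4s}$ on $U\cup F$ and to $\frac12-\frac1{q+4s}$ elsewhere is a mixture.
\end{claim}

\begin{proof}
First let $s=0$. Say $U$ consists of $k$ of the $q$ fibers, and put $l=q-k$. If $k=0$ or $l=0$, the function is constant and is a mixture of the indicators of $\emptyset$ and $\F_q^d$. Otherwise put
\[u=\frac{2(l-1)}{q(q-2)},\qquad v=\frac{2(k-1)}{q(q-2)},\qquad z=(k-1)u=(l-1)v.\]
Then $u+v=2/q$, and $z\le\frac12-\frac1q$ because $(k-1)(l-1)\le(q-2)^2/4$. Give weight $u$ to each fiber in $U$, and weight $v$ to the complement of each other fiber. The total weight is $2z+2/q$, and the weighted sum of indicators is $z+2/q$ on $U$ and $z$ elsewhere. Giving further weight $\frac12-\frac1q-z$ to each of $\emptyset$ and $\F_q^d$ produces the required mixture $g$.

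For general $s$ take $\bigl(qg+2\sum_{p\in F}(1+\mathbf 1_{\{p\}})\bigr)/(q+4s)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:fixed}]
\emph{Upper bound.} Assume $\gamma<\frac12$ and let $n>\lambda(\eps)$. Given $H$, take $V$ from Lemma \ref{l:ext}; it is $\eps$-excellent by Claim \ref{c:lambda}. If $\ldim V\ge1$, then $|V|\ge n^{1-d}|H|$.

Otherwise $|V|=1$, and so $|H|\le n^d$. Every set of odd size $a<1/\gamma$ is $\eps$-excellent, because $(a-1)/2<\eps a$. If $|H|\ge1/\gamma$, this gives an excellent subset of size at least $1/\gamma-2$. If $|H|<1/\gamma$, it gives one of size at least $|H|/2$. Letting $n$ decrease to $\lambda=\lambda(\eps)$, we obtain
\[R(d;\eps)\le\max\Bigl\{2,\ \lambda^{d-1},\ \frac{\lambda^d}{1/\gamma-2}\Bigr\}=(2+o(1))(2/\gamma)^{d-1},\]
since $\lambda\sim2/\gamma$ by \eqref{e:lambda}.

\emph{Lower bound.} Let $q$ be the largest prime with $q+72<2/\gamma$. By the prime number theorem $q\sim2/\gamma$, so we may assume $q\ge3$ and $\gamma q\ge\frac32$. For $U,F$ as in Claim \ref{c:mix} with $|F|\le18$, there is an $\eps$-good set $B$ such that $\trv(\cdot,B)$ is the indicator of $U\cup F$. We show that no $A\subseteq\mch_{q,d}$ of size $a\ge1/\gamma$ is $\eps$-excellent.

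A uniformly random linear map $\F_q^d\to\F_q$ identifies two distinct points with probability $1/q$. So for some such map, the sizes $a_1\ge\dots\ge a_q$ of the intersections of its fibers with $A$ satisfy $\sum_ia_i^2\le a+a^2/q$. Equivalently,
\begin{equation}\label{e:var}
\sum_i(a_i-a/q)^2\le a.
\end{equation}
Let $U_j$ be the union of the first $j$ fibers, and let $k$ be least with $|A\cap U_k|>a/2$.

If $a_k\le\gamma a$, then one of $|A\cap U_{k-1}|$ and $|A\cap U_k|$ is within $\gamma a/2$ of $a/2$. Both sides of that split have size at least $\eps a$.

If $a_k>\gamma a\ge\frac{3a}{2q}$, then $a_i-a/q\ge a_i/3$ for $i\le k$. By \eqref{e:var}, $a\ge\frac19\sum_{i\le k}a_i^2\ge a_ka/18$, so $a_k\le18$. We can therefore add at most $18$ points to $U_{k-1}$ to obtain a set containing exactly $\lfloor a/2\rfloor$ points of $A$. As $a\ge1/\gamma$, we have $\lfloor a/2\rfloor\ge\eps a$.

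In either case $A$ is not excellent. Hence $R(d;\eps)\ge\gamma q^d=(2+o(1))(2/\gamma)^{d-1}$.
\end{proof}

\section{A Sauer-Shelah-Perles lemma with margin}\label{s:ssp}

Our existence proof did not pass through $d_\eps$, but the same averaging determines how large $d_\eps$ can be.

\begin{theorem}\label{t:trees}
If $\ldim\mch=d\ge1$, then
\[d_\eps(\mch)\le d\Bigl(\log_2\frac1\gamma+\log_2\log_2\frac4\gamma+3\Bigr).\]
For every $d$ and $\eps$, some class of Littlestone dimension $d$ has $d_\eps\ge d\lfloor\log_2(2/\gamma)\rfloor$. So the maximum of $d_\eps$ over classes of dimension $d$ is $(1+o(1))\,d\log_2(1/\gamma)$ as $\eps\to\frac12$, uniformly in $d$.
\end{theorem}

In the next lemma the distributions need not be good. The limiting case $\gamma=1$ is Bhaskar's bound \cite{B}.

\begin{lemma}\label{l:ssp}
Let $\ldim\mch\le d$. In a complete binary tree of height $T$ whose internal nodes are labeled by distributions over $X$, the number of branches followed by members of $\mch$ is at most
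\[\Phi(T,d)=\sum_{i=0}^d\binom Ti\gamma^{-i}.\]
\end{lemma}

\begin{proof}
We use induction on $T$. A hypothesis follows at most one branch, so the cases $T=0$ and $d=0$ are clear. Otherwise let $V$ contain one hypothesis for each branch that is followed. Let $P$ be the label of the root, and let $V_t$ consist of the members of $V$ which vote $t$ on $P$.

By Fact \ref{f:drop} there is $t$ such that $W=\{x:\ldim V[x,t]\le d-1\}$ has $P(W)\ge\frac12$. By Lemma \ref{l:avg}, some $x\in W$ has $|V_t[x,t]|\ge\gamma|V_t|$. The members of $V_t[x,t]$ follow distinct branches of one subtree of the root, and the members of $V_{1-t}$ follow distinct branches of the other. Hence
\[|V|=|V_{1-t}|+|V_t|\le\Phi(T-1,d)+\gamma^{-1}\Phi(T-1,d-1)=\Phi(T,d).\qedhere\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:trees}]
Suppose every branch of a tree of height $T\ge d$ is followed. By Lemma \ref{l:ssp}, $2^T\le\gamma^{-d}(eT/d)^d$. With $u=T/d$ and $\ell=\log_2(1/\gamma)$, this reads $u\le\ell+\log_2(eu)$. Since $\log_2(eu)\le u/2+2$ for all $u>0$, we get $u\le2(\ell+2)$. Substituting back gives
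\[u\le\ell+\log_2(\ell+2)+\log_2(2e),\]
which proves the upper bound.

For the lower bound let $j=\lfloor\log_2(2/\gamma)\rfloor$ and $q=2^j$. In $\mch_{q,d}$, write each coordinate of a hypothesis as a string of $j$ bits. Each of the $jd$ bits equals $1$ on a union $U$ of $q/2$ fibers of a coordinate map. Take the uniform distribution on these fibers and the complements of the other $q/2$ fibers. A hypothesis has mean $\frac12+\frac1q$ under it if it lies in $U$, and mean $\frac12-\frac1q$ otherwise. As $1/q\ge\gamma/2$, this distribution is $\eps$-good, and each hypothesis votes for the value of the bit. Using one bit at each level gives a tree of height $jd$ in which every branch is followed.
\end{proof}

\section{Some open problems}

\begin{enumerate}
\item Is $b(\eps)$ exactly $1+1/\eps$ for all small $\eps$? The error term in Theorem \ref{t:main}(c) arises because Claim \ref{c:small} discards part of the test set at each step.

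\item Definition \ref{d:obs} characterizes $b(\eps)$ for every $\eps$, but we have no closed form outside the intervals of Theorem \ref{t:main}(b). In particular, for $\frac18<\eps<\frac13$ the theorem locates it only within a factor of $2$. Do the jumps in Theorem \ref{t:stair} have counterparts on the diagonal $\alpha=\eps$?

\item The density $\eps^d$ is attainable when $\eps$ is exponentially small in $d$, and unattainable for fixed $\eps$ and large $d$. Where does the change occur?

\item Is the term $\log_2\log_2(4/\gamma)$ in Theorem \ref{t:trees} necessary?
\end{enumerate}

\end{document}
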